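# The rank needed to bound the network community profile from a local minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Seshadhri, and Gleich bound the network community profile from below with a semi-definite program (SDP) for $\mu$-conductance, which they solve locally at a small rank $k$. We ask how large $k$ must be for every local minimum to have nearly the right value. The answer is $\Theta(1/(\mu\log(1/\mu)))$, whatever the size of the graph. Above this threshold, every local minimum has relative error $O(1/(k\mu\log(1/\mu)))$. Below it, a local minimum can exceed the $\mu$-conductance itself by a factor of order $1/(k\mu)$. The dependence on $\mu$ comes from the formulation: a unit-vector program gives a bound that is at least as strong, and all of its local minima have relative error $O(1/k)$.

## 1 Introduction

The network community profile (NCP) records the best conductance found at each cluster size. In many social and information networks it dips and then rises, so that the best clusters are small [10]. Heuristic searches only bound this curve from above. Confirming the rise takes a lower bound.

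Huang, Seshadhri, and Gleich [8] obtain one from $\mu$-conductance, which ignores sets holding less than a $\mu$ fraction of the volume. They relax it to an SDP and find a KKT point of a rank-$k$ factorization. They then subtract a correction computed from an eigenvalue. The result is always valid, but its quality is known only afterwards, and they report that it is sometimes negative. Their experiments use $k\le 10$ for values of $\mu$ between $10^{-6}$ and $0.4$. This leads to our question.

> *What rank guarantees, on every graph, that a local minimum approximates the $\mu$-conductance SDP?*

One might expect small $\mu$ to be the easy case. On a fixed graph, the program becomes an eigenvalue problem as $\mu\to0$. In the worst case the opposite holds.

**Main contributions.**

1. Rank $O(1/(\varepsilon\mu\log(1/\mu)))$ gives relative error $\varepsilon$ at every local minimum (Theorem 3.1(a)). No genericity assumption is needed, and the SDP value may be arbitrarily small.
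2. For constant $\varepsilon$ this rank is necessary, including the logarithm (Theorem 3.1(b)).
3. A unit-vector relaxation lies between the SDP of [8] and twice the $\mu$-conductance. For it, rank $O(1/\varepsilon)$ suffices at every $\mu$ (Theorem 5.1).

At $\mu=1/2$ both programs are the minimum bisection SDP. To our knowledge, a relative-error guarantee at constant rank is new in that case too.

**High-level outline.** A local minimum places each vertex at a point of an annulus in $\mathbb R^k$. We perturb it towards an optimal SDP solution, using directions that preserve every norm and the center of mass. The error is $1/k$ times a weighted measure of how much adjacent vectors differ in angle. A second use of local minimality, with a logarithmic cutoff, bounds this angular energy.

The matching example is a chain of layers whose radii double. Its outermost layer pulls a good cluster in all directions and pins it to the inner wall of the annulus. On a sphere all radii agree, and this mechanism disappears.

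## 2 Preliminaries and Technical Setting

Let $G$ be a connected undirected graph on $V$, with nonnegative weights $A_{ij}$ and degrees $d_i$. Put $\pi_i=d_i/\mathrm{Vol}(G)$ and $w_{ij}=A_{ij}/\mathrm{Vol}(G)$. We write $\mathbb E f=\sum_i\pi_if_i$ and $\mathbb E[f;S]=\sum_{i\in S}\pi_if_i$. For vector-valued functions on $V$, let
$$(\mathcal Lf)_i=\sum_jw_{ij}(f_i-f_j),\qquad \mathcal E(f,h)=\sum_{\{i,j\}}w_{ij}(f_i-f_j)\cdot(h_i-h_j)=\sum_i f_i\cdot(\mathcal Lh)_i,$$
and $\mathcal E(f)=\mathcal E(f,f)$. Unlabeled sums run over vertices. The notation $\lesssim$ hides an absolute constant, and $C$ denotes one. The $\mu$-conductance is
$$\phi_\mu=\min\{\mathcal E(\mathbf 1_S)/\pi(S):\ \mu\le\pi(S)\le1/2\}.$$

### 2.1 The low-rank program

Fix $0<\mu\le1/2$ and set
$$R=\sqrt{\frac{1-\mu}{\mu}},\qquad \rho=\frac1R,\qquad \Lambda=\frac1{\mu\log(1/\mu)}\asymp\frac{R^2}{1+\log R}.$$
After multiplying the factor by $\sqrt{\mathrm{Vol}(G)}$ and eliminating slack variables, the low-rank program of [8] reads
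$$\min_{y:V\to\mathbb R^k}\ \mathcal E(y)\quad\text{subject to}\quad \mathbb Ey=0,\quad \mathbb E|y|^2=1,\quad \rho\le|y_i|\le R. \tag{Box}$$
With unrestricted dimension its value is $\lambda_\mu^{\rm sdp}$, and $\lambda^{\rm sdp}_\mu\le2\phi_\mu$ [8]. Huang and Gleich [7] prove a Cheeger inequality for the case $k=1$.

### 2.2 Local minima of low-rank programs

The factorization is due to Burer and Monteiro [3]. For generic costs, second-order critical points are optimal once $k$ is of order $\sqrt{|V|}$ [2, 4].

For smaller ranks, Mei, Misiakiewicz, Montanari, and Oliveira [12] treat unit-diagonal SDPs. They bound the error by $1/(k-1)$ times the *range* of the objective. Wang and Xia [17] improve this to $1/k$, and Liu, Ma, and Zhang [11] allow polyhedral constraints on the diagonal. These results do not include the constraint $\mathbb Ey=0$. Moreover, an error proportional to the range gives no relative guarantee here, because the range can be of order one while the minimum is tiny.

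We borrow the method of averaging over projected directions from this work. It also appears in the stability theory of harmonic maps into spheres [9].

### 2.3 Balanced cut

Without the constraint $|y_i|\ge\rho$, the SDP above is that of Orecchia and Vishnoi [14]. We will also use a version of the balanced-cut relaxation of Arora, Rao, and Vazirani [1], without triangle inequalities:
$$\min_{y:V\to\mathbb R^k}\ \frac{\mathcal E(y)}{4\mu(1-\mu)}\quad\text{subject to}\quad \mathbb Ey=(1-2\mu)e_1,\quad |y_i|=1. \tag{Sphere}$$
Its value in unrestricted dimension is $\lambda_\mu^{\rm sph}$.

## 3 Main Theorem

**Theorem 3.1.** *There are absolute constants $C,c>0$ such that the following hold for all $0<\mu\le1/2$ and $k\ge1$.*

*(a) On every graph, every local minimizer $y$ of (Box) satisfies*
$$\Bigl(1-\frac{C}{k\mu\log(1/\mu)}\Bigr)\mathcal E(y)\ \le\ \lambda_\mu^{\rm sdp}\ \le\ \mathcal E(y).$$

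*(b) If $k\mu\log(1/\mu)\le c$, there is a connected weighted graph with $O(k^2\log(1/\mu))$ vertices on which (Box) has a local minimizer $y$, strict up to rotations, with*
$$\mathcal E(y)\ \ge\ \frac{\phi_\mu}{32k\mu}\ \ge\ \frac{\lambda^{\rm sdp}_\mu}{64k\mu}.$$

Thus the rank from which all local minima are within a factor of two of the SDP value is $\Theta(\Lambda)$. We prove (a) through four lemmas in this section, and (b) in Section 4. The first two lemmas apply to both programs.

### 3.1 Local minimizers are stable

Call a feasible point $y$ *stable* if there are $q\in\mathbb R^V$ and $b\in\mathbb R^k$ with
$$(\mathcal Ly)_i=q_iy_i+\pi_ib, \tag{1}$$
$$Z(u)\ge0\quad\text{for all }u:V\to\mathbb R^k\text{ with }\mathbb Eu=0\text{ and every }u_i\perp y_i. \tag{2}$$
Here $Z(f,h)=\mathcal E(f,h)-\sum q\,f\cdot h$ and $Z(f)=Z(f,f)$. For (Box) we also require a scalar $\lambda$ with
$$q_i\ge\lambda\pi_i\ \text{ if }|y_i|<R,\qquad q_i\le\lambda\pi_i\ \text{ if }|y_i|>\rho. \tag{3}$$
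Our guarantees hold at all stable points. Rank-one points are singular and need a separate argument. Tang and Toh [16] study them for bisection.

**Lemma 3.2.** *If $k\ge4$, a local minimizer of either program is stable or attains the corresponding SDP value.*

*Proof.* Suppose first that the $y_i$ do not all lie on one line through the origin. Then $y\mapsto(\mathbb Ey,(|y_i|^2)_i)$ is a submersion at $y$, since a relation $\pi_iv+\gamma_iy_i=0$ for all $i$ forces $v=0$ and $\gamma=0$. The first- and second-order conditions on its fiber give (1) and (2).

Any small change $\delta$ of the squared norms can be realized with the mean fixed, and it changes $\mathcal E$ by $q\cdot\delta+o(|\delta|)$. So the squared norms minimize the linear function $q$ over their feasible polytope. Linear programming duality gives (3).

Now let $y=te$, with $t$ a scalar function and $e$ a unit vector. Suppose $F$ is feasible in a larger dimension and $\mathcal E(F)<\mathcal E(y)$. Put $h=F-y$. On mean-zero functions, define the quadratic forms
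$$\beta(u)=\mathbb E[|u|^2/t],\qquad \zeta(u)=\mathcal E(u)-\sum(\mathcal Lt/t)|u|^2 .$$
For mean-zero $u:V\to e^\perp$, let
$$y^\epsilon=t^\epsilon e+\sqrt\epsilon\,u,\qquad t^\epsilon=\operatorname{sign}(t)\sqrt{(1-\epsilon)t^2+\epsilon|F|^2-\epsilon|u|^2}.$$
The squared norms of $y^\epsilon$ are feasible by convexity. Expanding gives
$$\mathbb Et^\epsilon-\mathbb Et=\tfrac\epsilon2\bigl(\beta(h)-\beta(u)\bigr)+O(\epsilon^2),$$
$$\mathcal E(y^\epsilon)-\mathcal E(y)=\epsilon\bigl(\zeta(u)-\zeta(h)+\mathcal E(F)-\mathcal E(y)\bigr)+O(\epsilon^2).$$

By Carathéodory's theorem for cones in $\mathbb R^2$, two rescaled coordinates of $h$ give a $u$ with $\beta(u)=\beta(h)$ and $\zeta(u)=\zeta(h)$. We cancel the remaining $O(\epsilon^2)$ error in the mean by the intermediate value theorem. If $\beta(u)\ne0$, we rescale $u$ by $1+O(\epsilon)$. If $\beta$ is indefinite, we append a third coordinate of size $O(\sqrt\epsilon)$. In both cases $\zeta(u)$ changes by $O(\epsilon)$, and we contradict local minimality.

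Otherwise $\beta$ is semidefinite and $\beta(h)=0$. Each coordinate of $h$ then lies in the kernel of $\beta$, so it is a multiple of $t$. Hence $F=tv$ for a unit vector $v$. This gives $\mathcal E(F)=\mathcal E(y)$, a contradiction. ∎

### 3.2 A second-order inequality

Fix a stable point. Write $b=Be$ with $B\ge0$ and $|e|=1$, and split $y=te+x$ with $x\perp e$. Define
$$r=|y|,\qquad n=y/r,\qquad \sigma=|x|^2/r^2,\qquad a_i=\sum_jw_{ij}(1-n_i\cdot n_j).$$
We call $a$ the *angular energy*. Note that $r-|t|\le r\sigma$. We also have
$$B\,\mathbb E[r\sigma]\lesssim\mathcal E(y),\qquad \sum ar^2\le2\mathcal E(y). \tag{4}$$
For the first bound, pair (1) with $re-tn$. This is an $O(1)$-Lipschitz function of $y$, it is orthogonal to $y$, and its $e$-component is $r\sigma$. The second follows from $(r_i^2+r_j^2)(1-n_i\cdot n_j)\le2|y_i-y_j|^2$.

**Lemma 3.3.** *Let $k\ge5$. Let $h$ have mean zero and values in any dimension. Let $\gamma$ be a positive function with $|h|\le\gamma$, and put $\bar\sigma=\mathbb E[\gamma\sigma]/\mathbb E\gamma$. Then*
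$$-Z(h)\le\frac Ck\Bigl(\mathcal E(h)+\mathcal E(\gamma)+\sum a\gamma^2+\sum|q|\gamma^2(\sigma+\bar\sigma)\Bigr).$$

*Proof.* For a scalar function $f$, let $M_f=\mathbb E[fnn^\top]/\mathbb E\gamma$. The matrix $M_\gamma$ is positive semidefinite with trace one. Let $K$ be the orthogonal complement of $e$ and a top eigenvector of $M_\gamma$, and let $\Pi_0$ project onto $K$. Then $\Pi_0(I-M_\gamma)\Pi_0\succeq\frac12\Pi_0$ and $|\Pi_0n|^2\le\sigma$.

Fix a coordinate $f$ of $h$, and put $P_i=I-n_in_i^\top$. For $v\in K$, let $T_0v\in K$ solve
$$\Pi_0(I-M_\gamma)T_0v=\Pi_0M_fv .$$
The field $u_i=P_i(f_iv+\gamma_iT_0v)$ is orthogonal to $y_i$, and $\mathbb Eu\in K^\perp$. So $\mathbb Eu=0$ for all $v$ in a subspace of $K$ of dimension $k-4$. Let $\Pi$ project onto that subspace and set $T=T_0\Pi$. In nuclear norm,
$$\|T\|_*\le2\|\Pi_0M_f\Pi_0\|_*\le\delta_f:=\frac{2\,\mathbb E[|f|\sigma]}{\mathbb E\gamma}.$$
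Minkowski's inequality gives $(\sum_f\delta_f^2)^{1/2}\le2\bar\sigma\le2$.

Apply (2) to each column of
$$P_i(f_i\Pi+\gamma_iT)=f_i\Pi+W_i,\qquad W_i=-f_in_in_i^\top\Pi+\gamma_iP_iT.$$
Summing over the columns gives
$$-(k-4)Z(f)\le2Z(f,\operatorname{Tr}\Pi W)+Z(W).$$
The right side is at most
$$\mathcal E(f)+2\sum_{\{i,j\}}w_{ij}\|W_i-W_j\|_*^2+\sum|q|\bigl(2|f|\,|\operatorname{Tr}\Pi W|+\|W\|_F^2\bigr).$$
From the definition of $W$,
$$|\operatorname{Tr}\Pi W|\le|f|\sigma+\gamma\delta_f,\qquad \|W\|_F^2\le2f^2\sigma+2\gamma^2\delta_f^2,$$
$$\|W_i-W_j\|_*\le|f_i-f_j|+\delta_f|\gamma_i-\gamma_j|+2(|f_j|+\delta_f\gamma_j)|n_i-n_j|.$$
Substitute these bounds, use $|n_i-n_j|^2=2(1-n_i\cdot n_j)$, and sum over the coordinates $f$. ∎

### 3.3 Bounds on the multipliers

For the rest of Section 3, $y$ is a stable point of (Box) and $F$ is optimal in unrestricted dimension. Set
$$Q=\sum q|F|^2,\qquad g=\max(r,|F|).$$
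Pairing (1) with $y$ gives $\mathcal E(y)=\sum qr^2$. Hence
$$Q-\mathcal E(y)=\sum(q-\lambda\pi)(|F|^2-r^2), \tag{5}$$
and every term on the right is nonnegative by (3). It follows that
$$\mathcal E(F)\le\mathcal E(y)\le Q,\qquad \mathcal E(g)\le2Q,\qquad \mathbb Eg^2\le2.$$
Replacing $|F|$ by $1$ in (5) shows that $\sum q\ge0$.

The multiplier $B$ can be much larger than $Q$. The next lemma shows that both $y$ and $F$ then have nearly the same norms, and that $y$ is nearly collinear. Let $J=\{i:q_i<0\}$ and $\nu=|q|+\pi B/R$.

**Lemma 3.4.**

*(a) On $J$ we have $t>0$ and $|q|\le2\pi B/R$.*

*(b) $\sum_{J^c}\nu(r^2-\rho^2)\lesssim Q$.*

*(c) $\sum\nu(g^2-r^2)\lesssim Q$.*

*(d) $\sum\nu g^2\sigma\lesssim Q$ and $\sum|q|r^2\le Q+4B/R$.*

*Proof.* At a vertex of largest norm,
$$0\le y\cdot\mathcal Ly=qr^2+\pi Bt. \tag{6}$$
We prove (a)–(c) in two cases.

*Case $\lambda\ge0$.* By (3), $r=R$ on $J$. So (6) gives $t>0$ and $|q|R\le\pi B$ there, which proves (a). If $\mu=1/2$, we may take $\lambda=0$, and (b) and (c) are trivial. Assume $\mu<1/2$ from now on.

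Pair (1) with $t_+e$, where $t_+=\max(t,0)$. This gives $\sum(qt+\pi B)t_+\le Q$, with every term nonnegative. Using (4), and $R-t\le r\sigma$ on $J$, we obtain
$$B\,\mathbb E[t_+;J^c]\le Q,\qquad \sum_J(\pi B-|q|R)R\lesssim Q. \tag{7}$$
The constraint $\mathbb Er^2=1$ forces $\pi(J)\le\mu$, so $R\pi(J)\le\rho\pi(J^c)$. Since $\mathbb Et=0$,
$$\mathbb E[r;J^c]\le\mathbb E[r\sigma]+2\mathbb E[t_+;J^c]+\mathbb E[t;J]\le\mathbb E[r\sigma]+2\mathbb E[t_+;J^c]+\rho\pi(J^c).$$
Thus $B\,\mathbb E[r-\rho;J^c]\lesssim Q$.

The field $(r-\rho)n$ is a 1-Lipschitz function of $y$, so $\sum(r-\rho)\,n\cdot\mathcal Ly\le Q$. The terms on $J$ are nonnegative by (6). The others are at least $(r-\rho)(qr-\pi B)$. Hence $\sum_{J^c}qr(r-\rho)\lesssim Q$. These two bounds prove (b).

For (c), note that $g^2-r^2$ vanishes on $J$ and is at most $|F|^2-\rho^2$ elsewhere. By (b), it suffices to bound
$$\sum_{J^c}\nu(|F|^2-r^2)=Q-\mathcal E(y)+\sum_J(\pi B/R-|q|)(R^2-|F|^2).$$
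This is $O(Q)$ by (7).

*Case $\lambda<0$.* Now $r=\rho$ on $J^c$, so (b) is trivial.

Let $v$ be a unit vector with $v\cdot e\le0$. At a vertex maximizing $v\cdot y$, equation (1) gives
$$0\le q\,v\cdot y+\pi B\,v\cdot e. \tag{8}$$
If the maximum exceeded $\rho$, then $q<0$ at that vertex, contradicting (8). So $v\cdot y\le\rho$ everywhere. In particular, $t\ge-\rho$ and $|x|\le\rho$. If $t_i\le0$, taking $v=n_i$ makes $i$ a maximizer, and we find
$$r_i=\rho,\qquad q_i\ge\pi_iB|t_i|/\rho^2. \tag{9}$$

Thus $t>0$ on $J$. Since $t\in[-\rho,r_{\max}]$ has mean zero,
$$1=\mathbb Et^2+\mathbb E|x|^2\le\rho r_{\max}+\rho^2\le2\rho r_{\max},$$
so $r_{\max}\ge R/2$. By (3), the minimum of $q/\pi$ is attained at a vertex of largest norm. Now (6) gives (a).

Next pair (1) with $|x|^2e-tx$, which is orthogonal to $y$. Writing bars for averages over the two ends of an edge,
$$B\,\mathbb E|x|^2=\sum_{\{i,j\}}w_{ij}\bigl[(t_i-t_j)\,\bar x\cdot(x_i-x_j)-\bar t\,|x_i-x_j|^2\bigr]\le2\rho Q.$$
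The nonnegative function $(R-t)(t+\rho)$ has mean $1-\mathbb Et^2=\mathbb E|x|^2$. Where $t>-\rho/2$, we have
$$g^2-r^2\le2R(R-t)\le4R^2(R-t)(t+\rho).$$
Therefore $(B/R)\,\mathbb E[g^2-r^2;\,t>-\rho/2]\le8Q$.

Where $t\le-\rho/2$, inequality (9) gives $\pi B/R\le2q$. Also $\sum q_+(g^2-r^2)\le Q$ by (5). Together with (a), these bounds prove (c).

*Proof of (d).* Pairing (1) with $x$ gives $\sum qr^2\sigma=\mathcal E(x)\le Q$. By (a), $|q|\le q+4\pi B/R$. With (4), this gives $\sum\nu r^2\sigma\lesssim Q$, and adding (c) proves the first claim. The second follows from $\sum qr^2\le Q$. ∎

### 3.4 Bounding the angular energy

**Lemma 3.5.** *There is an absolute constant $C_0$ such that $k\ge C_0\Lambda$ implies $\sum ag^2\lesssim\Lambda Q$.*

*Proof.* For $R\le3$ this follows from (4). Assume $R>3$, and put
$$s=\log R,\qquad \tau=\sqrt R,\qquad \Phi=r-t,\qquad \Gamma=(g-r-\tau)_+ .$$
Since $g\le r+\min(g,\tau)+\Gamma$, by (4) it suffices to bound $\sum a\min(g,\tau)^2$ and $\sum a\Gamma^2$.

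We have $0\le\Phi\le2r$ and $\mathcal E(\Phi)\le4Q$. Taking the components of (1) along $n_i$ and $e$ gives
$$(\mathcal L\Phi)_i-q_i\Phi_i=-\pi_iB(1-n_i\cdot e)-\sum_jw_{ij}r_j(1-n_i\cdot n_j)\le-\rho a_i. \tag{10}$$
Lemma 3.4(b) and (c) give
$$\sum_{J^c}\nu(g^2-\rho^2)\lesssim Q. \tag{11}$$

*Small values.* Let $\psi=\min(g,\tau)^2-\rho^2\ge0$. Then $\Phi\psi\le2\tau(g^2-\rho^2)$ and $\mathcal E(\psi)\le8\tau^2Q$. By (10) and (11),
$$\rho\sum a\psi\le\sum q\Phi\psi-\mathcal E(\Phi,\psi)\lesssim\tau Q.$$
With (4), this gives $\sum a\min(g,\tau)^2\lesssim R^{3/2}Q\lesssim\Lambda Q$.

*Large values.* We may assume $\Gamma\ne0$. Let $\chi$ be $(4/s)\log g-1$, truncated to $[0,1]$. It vanishes outside $H=\{g>R^{1/4}\}$ and equals one where $g\ge\tau$. Our test function is
$$h=\Gamma+s\Phi\chi .$$
We bound the three parts of $Z(h)$.

First, $\Gamma^2\le g^2-r^2$ and $\mathcal E(\Gamma)\lesssim Q$. So Lemma 3.4(c) gives $Z(\Gamma)\le CQ$.

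Second, by (10) and the inequality $\sqrt{g_ig_j}\,|\log(g_i/g_j)|\le|g_i-g_j|$,
$$Z(\Phi\chi)=Z(\Phi,\Phi\chi^2)+\sum_{\{i,j\}}w_{ij}\Phi_i\Phi_j(\chi_i-\chi_j)^2\le\frac{64}{s^2}\mathcal E(g).$$

Third, $\Gamma(1-\chi)=0$, so
$$Z(\Gamma,\Phi\chi)=Z(\Gamma,\Phi)+\sum_{i,j}w_{ij}\Gamma_i\Phi_j(1-\chi_j).$$
A nonzero term of the last sum has $g_j<\tau<g_i$. For such a term, $\Gamma_i\le g_i-g_j$ and
$$\Phi_j(1-\chi_j)\le\tfrac8sg_j\log(\tau/g_j)\le\tfrac8s(g_i-g_j).$$
So that sum is at most $8\mathcal E(g)/s$. By (10) and $\Gamma\le R$, we have $Z(\Gamma,\Phi)\le-R^{-2}\sum a\Gamma^2$. Altogether,
$$Z(h)\le CQ-\frac{2s}{R^2}\sum a\Gamma^2. \tag{12}$$

*Centering.* The function $h$ is supported on $H$ and satisfies $0\le h\le3sg$. Since $\mathbb Eg^2\le2$,
$$\pi(H)\le2R^{-1/2},\qquad m:=\mathbb Eh\le6sR^{-1/4}.$$
By (11), $\sum_{H\setminus J}\nu g^2\lesssim Q$. On $J$ we have $\Phi\le r\sigma$. With Lemma 3.4(c) and (d), these facts give
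$$\sum\nu h^2\lesssim s^2Q,\qquad \sum qh\le CsR^{-1/4}Q.$$
Now $Z(h-m)=Z(h)+2m\sum qh-m^2\sum q$, where $\sum q\ge0$ and $s^2R^{-1/2}\lesssim1$. So (12) also holds for $h-m$.

Apply Lemma 3.3 to $h-m$ with $\gamma=h+m$. Its terms are controlled by
$$\mathcal E(h)=Z(h)+\sum qh^2\lesssim s^2Q,\qquad \sum(a+|q|)h^2\lesssim\sum a\Gamma^2+s^2Q,$$
$$m^2\sum(a+|q|)\lesssim m^2R^2(Q+B/R)\lesssim s^2R^{3/2}Q.$$
The last line uses $r\ge1/R$, (4), Lemma 3.4(d), and $m^2B/R\le\pi(H)\sum\nu h^2$. We conclude that
$$\frac{2s}{R^2}\sum a\Gamma^2\le CQ+\frac Ck\Bigl(\sum a\Gamma^2+s^2R^{3/2}Q\Bigr).$$
Choose $C_0$ so that $C/k\le s/R^2$. Since $s^3R^{-1/2}\lesssim1$, we get $\sum a\Gamma^2\lesssim R^2Q/s\lesssim\Lambda Q$. ∎

### 3.5 Establishing the overall bound

*Proof of Theorem 3.1(a).* The upper inequality holds because $y$ is feasible. For the lower one we may assume $k\ge\max(5,C_0\Lambda)$, since otherwise it is vacuous for large $C$. By Lemma 3.2, we may also assume that $y$ is stable.

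Apply Lemma 3.3 with $h=F$ and $\gamma=g$. Lemmas 3.4 and 3.5 give
$$Q-\mathcal E(F)=-Z(F)\lesssim\frac1k\bigl(\Lambda Q+\bar\sigma B/R\bigr).$$
We have $\mathbb Eg\ge1/R$ and $g\le1+g^2$. So (4) and Lemma 3.4(d) give
$$\bar\sigma B/R\le R\cdot\frac BR\,\mathbb E[(1+g^2)\sigma]\lesssim RQ\lesssim\Lambda Q.$$
Hence $\lambda_\mu^{\rm sdp}=\mathcal E(F)\ge(1-C\Lambda/k)Q$. Since $Q\ge\mathcal E(y)$, the claim follows. ∎

## 4 Synthetic Graph Construction

We now prove Theorem 3.1(b). Each layer of the graph is a tight frame. Frames are known to create spurious critical points with a margin of order $1/k$ [15, 17]. The chain of radii below amplifies that margin into an unbounded ratio.

Assume $k\mu\log(1/\mu)\le c$ with $c$ small, so that $\mu$ is small too. We first choose masses $\pi$ and weights $w$ independently, and realize them by a graph at the end.

**The chain.** Choose $N\asymp\log(1/\mu)$ with $r_0=2^{-N}R\in(\frac14,\frac12]$. Take a path on $0,1,\dots,N,*$ with radii $r_j=2^jr_0$ and $r_*=\rho$. Give the edge $\{j-1,j\}$ weight $\kappa/(r_{j-1}r_j)$, and give $\{N,*\}$ weight $\alpha=16k\mu^2$. Set
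$$\pi_j=q_j=\frac\kappa{2r_j^2}\quad(0<j<N),\qquad \frac{\pi_N}2=q_N=\frac\kappa{R^2}+\alpha(1-\rho^2),\qquad 2\pi_*=q_*=2\mu,$$
and let $\pi_0=q_0$ make the total mass one.

Choose $\kappa$ so that $\sum_\ell\pi_\ell r_\ell^2=1$. This is a linear equation of the form
$$\kappa\,(N/2+O(1))+O(k\mu)=1-r_0^2,$$
so $\kappa\asymp1/N$. Then $\pi_j\lesssim\kappa4^{-j}$ for $1\le j\le N$, and $\pi_0\ge1/2$.

**The layers.** Let $\Omega$ consist of the $2k^2$ unit vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$. Write $\langle\cdot\rangle$ for the average over $\Omega$. Then $\langle n\rangle=0$ and $\langle nn^\top\rangle=I/k$, and the matrices $nn^\top$ span the symmetric matrices. Define a graph energy on $\Omega$ by
$$\mathcal E_\Omega(v)=\frac1{2|\Omega|^2}\sum_{n,n'}\frac{k(2+n\cdot n')}{2k-1}\,|v(n)-v(n')|^2 .$$
Relative to $\langle|v|^2\rangle$, its eigenvalues are $0$ on constants, $1$ on linear functions, and $2k/(2k-1)$ on their orthogonal complement.

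Replace each path vertex by a copy of $\Omega$, and each path edge by the identity matching. Divide masses, multipliers, and weights equally. Inside the layers $\ell\in\{0,*\}$, add the energy $(m_\ell/r_\ell^2)\mathcal E_\Omega$, where
$$m_0=\pi_0r_0^2+\frac\kappa2\le1,\qquad m_*=2\mu\rho^2+\alpha(1-\rho^2)\le\alpha\Bigl(1+\frac1{4k}\Bigr).$$

The point $y(\ell,n)=r_\ell n$ is feasible. Substitution shows that it satisfies (1) and (3) with $b=0$ and $\lambda=1$. Exactly the layers $N$ and $*$ have active norm bounds, and (3) is strict on both.

The energy is $\mathcal E(y)=\sum_\ell q_\ell r_\ell^2\ge1/2$. Layer $*$ has mass $\mu$ and conductance $\alpha/\mu=16k\mu$. This gives the required ratio, and it remains to prove local minimality.

**The second variation.** A critical direction $u$ has $\mathbb Eu=0$ and is orthogonal to $y$ on the layers $N$ and $*$. Write $u(\ell,n)=r_\ell(\xi_\ell+v_\ell(n))$ with $\langle v_\ell\rangle=0$. Put
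$$z=\xi_*-\xi_N,\qquad D^2=\sum_{j=1}^N|\xi_j-\xi_{j-1}|^2 .$$
Since $r_Nr_*=1$, expanding gives
$$\begin{aligned}Z(u)={}&\kappa D^2+\alpha|z|^2+\alpha\langle|v_*-v_N|^2\rangle-m_0|\xi_0|^2-m_*|\xi_*|^2\\&+\kappa\sum_{j=1}^N\langle|v_j-v_{j-1}|^2\rangle+\sum_{\ell\in\{0,*\}}m_\ell\bigl(\mathcal E_\Omega(v_\ell)-\langle|v_\ell|^2\rangle\bigr).\end{aligned}\tag{13}$$
The second line is nonnegative. Orthogonality gives $n\cdot(v_*-v_N)=-n\cdot z$, so
$$\langle|v_*-v_N|^2\rangle\ge|z|^2/k .$$

The balance constraint reads $\sum_\ell\pi_\ell r_\ell\xi_\ell=0$. We have $|\xi_j-\xi_0|\le\sqrt j\,D$, together with $\pi_jr_j\lesssim\kappa2^{-j}$ for $j\ge1$ and $\pi_0r_0\ge1/8$. Hence
$$|\xi_0|^2\lesssim\kappa^2D^2+\mu^3|z|^2,\qquad |\xi_N|^2\lesssim ND^2+\mu^3|z|^2 .$$
Also
$$|\xi_*|^2\le\Bigl(1+\frac1{4k}\Bigr)|z|^2+(1+4k)|\xi_N|^2,\qquad \Bigl(1+\frac1{4k}\Bigr)^2\le1+\frac9{16k},\qquad \alpha k\le1 .$$
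So the first line of (13) is at least
$$(\kappa-C\kappa^2-C\alpha kN)\,D^2+(7\mu^2-C\mu^3)\,|z|^2 .$$
The hypothesis on $k$ enters here: $\alpha kN=16k^2\mu^2N\lesssim c^2\kappa$. Both coefficients are therefore positive for small $c$.

Thus $Z(u)\ge0$. Equality forces every $\xi_\ell$ to vanish and all the $v_\ell$ to equal one linear map $n\mapsto Mn$. Orthogonality then gives $n^\top Mn=0$ on $\Omega$, so $M$ is skew-symmetric. The only null directions are rotations.

**Realization by a graph.** Take two copies of the construction, with every weight multiplied by a small $\epsilon>0$. Join the two copies of each vertex $i$ by an edge of weight $\pi_i-\epsilon\sum_jw_{ij}$. Degrees are now proportional to $\pi$.

On functions that agree on the two copies, $\mathcal E$ and $Z$ are multiplied by $\epsilon$. So the ratio above is unchanged. On functions that take opposite values on the copies, $Z$ is positive definite for small $\epsilon$. These two classes are $Z$-orthogonal.

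Finally, rotate a nearby feasible point $y'$ to be as close as possible to $y$. This makes $\mathbb E[y'y^\top]$ symmetric. Imposing that linear condition removes the rotations from the critical cone, because $\mathbb E[yy^\top]=I/k$. A KKT point whose Lagrangian Hessian is positive on all nonzero critical directions is a strict local minimizer [13, Theorem 12.6]. This proves Theorem 3.1(b). ∎

## 5 A Method with Constant Rank

The example relies on the difference between the two radii of the annulus. Removing that difference costs nothing in the strength of the bound.

**Theorem 5.1.** *For every graph and every $0<\mu\le1/2$,*
$$\lambda^{\rm sdp}_\mu\le\lambda_\mu^{\rm sph}\le2\phi_\mu .$$
*There is an absolute constant $C$ such that every local minimizer of (Sphere), with objective value $\omega$, satisfies $(1-C/k)\,\omega\le\lambda^{\rm sph}_\mu\le\omega$. Consequently, for $k>C$,*
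$$\Bigl(1-\frac Ck\Bigr)\frac{\lambda_\mu^{\rm sdp}}2\ \le\ \Bigl(1-\frac Ck\Bigr)\frac\omega2\ \le\ \phi_\mu .$$

*Proof.* A feasible point $y$ of (Sphere) has variance $4\mu(1-\mu)$ and satisfies $2\mu\le|y_i-\mathbb Ey|\le2(1-\mu)$. Centering it and scaling it to variance one gives a feasible point of (Box) with the same objective value. So $\lambda^{\rm sdp}_\mu\le\lambda^{\rm sph}_\mu$.

Let $S$ have mass $p\in[\mu,1/2]$. Map $S$ and its complement to two unit vectors at squared distance $4\mu(1-\mu)/(p(1-p))\le4$. The variance is $4\mu(1-\mu)$, so a rotation of this map is feasible. Its objective value is $\mathcal E(\mathbf 1_S)/(p(1-p))$, which is at most twice the conductance of $S$. So $\lambda^{\rm sph}_\mu\le2\phi_\mu$.

For the local guarantee we may assume $k\ge5$ and, by Lemma 3.2, that $y$ is stable. Let $F$ be optimal in unrestricted dimension and put $h=F-y$. Then $\mathbb Eh=0$, so (1) gives $Z(y,h)=0$. Since $|F|=|y|$,
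$$Z(h)=Z(F)-Z(y)=\mathcal E(F)-\mathcal E(y).$$
Apply Lemma 3.3 with $\gamma\equiv2$. Here $\sum a=\mathcal E(y)$ and $q=a-\pi Bt$. By (4),
$$\sum|q|(\sigma+\bar\sigma)\le2\mathcal E(y)+2B\,\mathbb E\sigma\lesssim\mathcal E(y).$$
Thus $\mathcal E(y)-\mathcal E(F)\le C\mathcal E(y)/k$. ∎

## 6 Discussion and Future Work

For the program of [8], no fixed rank makes every local minimum accurate across the whole NCP. Their eigenvalue correction keeps the bound valid, and Theorem 3.1(b) shows that it cannot be dropped at small rank. The program (Sphere) needs only one rank for all $\mu$, and a fixed discount of its local value is already a lower bound on $2\phi_\mu$.

These results have limits. We have not optimized the constants, so they do not justify a particular choice such as $k=5$. They concern exact local minimizers and stable points, and they do not bound the time needed to find one. Our examples are weighted graphs, and we do not claim that a solver started from eigenvectors reaches their bad minima.

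Two questions remain. One is the sharp joint dependence of the rank on $\mu$ and $\varepsilon$ as $\varepsilon\to0$. The other is how much larger $\lambda^{\rm sph}_\mu$ is than $\lambda^{\rm sdp}_\mu$ on real networks.

## References

1. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
2. N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
3. S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
4. D. Cifuentes. On the Burer–Monteiro method for general semidefinite programs. *Optim. Lett.*, 2021.
5. L. Lovász, M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990. (Origin of $\mu$-conductance.)
6. A. Montanari. A Grothendieck-type inequality for local maxima. arXiv:1603.04064. (Precursor of [12].)
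7. Y. Huang, D. Gleich. A Cheeger inequality for size-specific conductance. arXiv:2303.11452.
8. Y. Huang, C. Seshadhri, D. Gleich. Theoretical bounds on the network community profile from low-rank semi-definite programming. arXiv:2303.14550.
9. P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Mathematics 949, 1982.
10. J. Leskovec, K. Lang, A. Dasgupta, M. Mahoney. Community structure in large networks. *Internet Math.*, 2009.
11. Z. Liu, B. Ma, J. Zhang. The Grothendieck landscape for a class of SDPs. arXiv:2612.40367.
12. S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
13. J. Nocedal, S. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.
14. L. Orecchia, N. Vishnoi. Towards an SDP-based approach to spectral methods. arXiv:1010.4108.
15. F. Rakoto Endor, I. Waldspurger. Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.
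16. T. Tang, K.-C. Toh. Solving graph equipartition SDPs on an algebraic variety. arXiv:2112.04256.
17. H. Wang, Y. Xia. Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824.
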